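\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathfrak G}
\newcommand{\Rs}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title[Recovering a mean field game from an aggregate response]{Recovering state space, kinetic Hamiltonian and running cost of a monotone mean field game from one generic aggregate response}
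\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an inverse problem for a viscous mean field game whose state space is an unknown compact Riemannian manifold, possibly disconnected and with reflecting boundary. A signal $a(t)$ adds $a(t)f(x)$ to the running cost, and the population average of a function $h(x)$ is recorded. Neither $f$ nor $h$ is known. The initial distribution and the terminal cost are unknown and cannot be varied. The Hamiltonian is a positive quadratic form. The running cost, local or non-local, is bounded, monotone and analytic in the density.

Within the class of games satisfying a non-degeneracy condition on $(f,h)$, the response to small non-negative signals determines the manifold up to isometry. It also determines the Hamiltonian, both costs, the initial distribution, $f$ and $h$, up to additive constants and the units of cost and mass on each component. On every manifold, the condition holds for a Baire generic pair of scalar functions. The linearised response, in contrast, does not determine even the topology. As an application, we recover an inaccessible game at rest from boundary measurements on a domain that is coupled to it through known, suitably non-degenerate profiles.
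\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mathematical setup}

Let $(M,g)$ be a compact smooth Riemannian manifold with smooth, possibly empty, boundary and outer normal $\nu$. It may have finitely many components, of different positive dimensions. Fix $T>0$ and put $Q=M\times[0,T]$. We consider the mean field game (MFG) system
\begin{equation}\label{main}
\begin{cases}
-\p_tu-\Delta u+H(x,\nabla u)=F(m(t))(x)+s(x,t)&\text{in }Q,\\
\p_tm-\Delta m-\dv(m\kappa\nabla u)=0&\text{in }Q,\\
\p_\nu u=0,\quad \langle\nabla m+m\kappa\nabla u,\nu\rangle=0&\text{on }\p M\times[0,T],\\
u(T)=\psi,\quad m(0)=m_0&\text{in }M.
\end{cases}
\end{equation}
Here $u$ is the value function, $m$ is the density of agents, and $g$ encodes the volatility. The Hamiltonian is kinetic, $H(x,p)=\frac12\langle\kappa(x)p,p\rangle$, where $\kappa$ is a field of symmetric positive definite endomorphisms. We write $(u[s],m[s])$ for the solution.

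The observer communicates with the game through two functions $f:M\to\R^I$ and $h:M\to\R^J$. The main case is $I=J=1$. The observer announces a signal $a:[0,T]\to\R^I$, so that an agent at $x$ pays $a(t)\cdot f(x)$ per unit time, and then records the change of an aggregate:
\begin{equation}\label{response}
\Rs(a)(t)=\int_M h\,\big(m[a\cdot f](t)-m_0\big)\,dx,\qquad 0\le t\le T.
\end{equation}
One may think of $a$ as a price and of $\Rs(a)$ as the change in demand. Our inverse problem is
\begin{equation}\label{ip}
\Rs\ \longrightarrow\ \G=(M,g,\kappa,F,\psi,m_0,f,h).
\end{equation}
No entry of $\G$ is known. In particular, the observer knows no open piece of $M$, nor its dimension, nor the number of its components.

\subsection{Background and motivation}

MFGs were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. The uniqueness theory of their inverse problems began with \cite{LMZ} and is surveyed in \cite{LLZ}.

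Our starting point is the work of Liu and Zhang \cite{LZ}. On a known domain $\Omega$, they recover a scalar $\kappa$ and a running cost from the lateral and initial values of $u$, given for all initial densities and terminal costs. They expand around $m=0$, so the mass in $\Omega$ must be allowed to be less than one. They justify this by a scenario in which $\Omega$ is one of several disjoint domains whose agents interact at a distance. In their theorems, however, the other domains exert no influence on $\Omega$.

If that influence is kept, the rest of the population is a black box, which receives some aggregates from $\Omega$ and returns others. Its initial density cannot be prescribed, its value function cannot be observed, and its state space is unknown. This leads to \eqref{ip}. The same question arises whenever a model of individual behaviour is fitted to prices and totals: does the macroscopic response determine the microscopic game?

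Table~\ref{tab} compares \eqref{ip} with the closest studies we know. In each of them the state space is given. Those outside the linear-quadratic setting use inputs that range over functions of the state.

\begin{table}[htp]
\caption{Related identifiability results for MFGs}\label{tab}
\small
\begin{tabular}{|p{1.6cm}|p{2.7cm}|p{4.4cm}|p{4.6cm}|}
\hline
Work&State space&Data&Recovered\\ \hline
\cite{LMZ}&Known torus&Initial value function for varying $m_0$&Analytic costs\\ \hline
\cite{LZ}&Known domain&Lateral and initial values of $u$ for varying $m_0,\psi$&Scalar $\kappa$, and a local analytic or linear non-local cost\\ \hline
\cite{LiuLo}&Known domain&Cauchy data&Hamiltonian, running cost and stationary state\\ \hline
\cite{RSW}&Known torus, known number of populations&One initial value function, with all initial densities varied&Costs that are common to all populations or independent of the state\\ \hline
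\cite{LaLa}&Euclidean, linear-quadratic&Mean and covariance trajectories&Cost parameters, to the extent identifiable\\ \hline
This paper&Unknown&One scalar response, for generic unknown $f,h$&All of $\G$ in the admissible class, up to equivalence\\ \hline
\end{tabular}
\end{table}

In the language of control theory, we prove a uniqueness theorem for realisations. For finite-dimensional causal systems such theorems go back to Sussmann \cite{Su}; gradient systems are treated in \cite{CSC}. The state of \eqref{main} is infinite-dimensional, and $\Rs$ is not causal because agents anticipate the signal. Moreover, an abstract isomorphism between the spaces of densities would not solve \eqref{ip}. One must show that it is induced by a map of points.

\subsection{Discussion on technical developments}

The linearisation of $\Rs$ does not determine the topology of $M$ (Proposition~\ref{linear}). So, as in \cite{KLU}, the nonlinearity has to supply the information. The proof has three ingredients.

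The first is a way to create new experiments. Put
\[
B(v,w)=\langle\kappa\nabla v,\nabla w\rangle .
\]
A rapidly oscillating source with profile $w$ acts like a source with profile $-B(w,w)$, and the oscillating part of the output measures $B(w,h)$. Generating directions in this way is the saturation method of Agrachev and Sarychev \cite{AS}, which Duca and Nersesyan \cite{DN} developed for the squared gradient. In control problems the fixed sign of $B(w,w)$ is a serious obstruction. Here we only need to propagate an identity between two analytic maps, and for this one sign suffices. The use of one-sided inputs is in the spirit of the high-order variation of \cite{LZ}.

The second is a density theorem. The iterated brackets of a single generic function approximate every smooth function that vanishes near its critical points. For finite families on closed manifolds, saturation was obtained through Nash embeddings by Buffe, Duca and Parada \cite{BDP}.

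The third is the probability constraint, which is the main difficulty in \cite{LZ} and is a tool here. When a sequence of brackets converges in one game, we have at first no bound on the corresponding sequence in the other. But the densities of the second game stay in a compact convex set of measures, however large the sources are. This gives an affine homeomorphism between two products of simplices. Their vertices and edges then yield the points and the components of $M$.

Section~\ref{sec2} states the results. Section~\ref{sec3} treats the forward problem, and Section~\ref{sec4} develops the first two ingredients. Section~\ref{sec5} contains the proofs of the theorems and the comparison with linearisation.

\section{Preliminaries and statement of main results}\label{sec2}

Fix $p>2+\max\dim D$, where $D$ runs over the components of $M$. Set
\begin{gather*}
\U=\{u\in W^{2,1}_p(Q):\p_\nu u=0\},\qquad
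\V=L^2(0,T;H^1(M))\cap H^1(0,T;H^1(M)'),\\
\M=\Big\{\rho\in C(M):\ \rho\ge0,\ \int_D\rho=\int_Dm_0\ \text{ for every component }D\Big\}.
\end{gather*}
Solutions of \eqref{main} have $u\in\U$ and $m\in\V\cap C([0,T];\M)$. The equation and boundary condition for $m$ mean that
\begin{equation}\label{weak}
\frac d{dt}\int_M\varphi\,m=-\int_M\langle\nabla m,\nabla\varphi\rangle-\int_MB(u,\varphi)\,m,\qquad\varphi\in H^1(M).
\end{equation}
Smoothness is always understood up to the boundary. For finite $Z\subset M$, the space $C_c^\infty(M\setminus Z)$ consists of the smooth functions that vanish near $Z$, with no condition on $\p M$. A bar over a space of smooth functions denotes its closure in $C^\infty(M)$. Tensor products are algebraic.

\subsection{Admissible class}

\begin{defi}\label{game}
A tuple $\G$ as in \eqref{ip} is a \emph{game} if the following hold.
\begin{enumerate}
\item[(i)] $\kappa,\psi,f,h$ are smooth, and $\p_\nu\psi=0$.
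\item[(ii)] $m_0$ is continuous and non-negative, with positive mass on each component.
\item[(iii)] $F$ is a real analytic map from an open neighbourhood of $\M$ in $C(M)$ into $C(M)$. It is bounded on $\M$, and
\[
\int_M\big(F(\rho)-F(\rho')\big)(\rho-\rho')\ge0\qquad\text{for }\rho,\rho'\in\M .
\]
\end{enumerate}
\end{defi}

An example with both local and non-local dependence is
\[
F(\rho)(x)=V(x)+G(x)\frac{\rho(x)}{1+\rho(x)}+\int_MK(x,y)\rho(y)\,dy,
\]
where $V,G,K$ are continuous, $G\ge0$, and $K$ is positive semidefinite. The total mass may be taken to be one. No experiment changes it.

Let $\A(f)$ be the smallest linear space that contains the entries of $f$ and the locally constant functions and is closed under $B$. Let $Z=\{x\in M:df(x)=0\}$. By induction, $dw=0$ on $Z$ for every $w\in\A(f)$.

\begin{defi}\label{adm}
We call $f$ \emph{generating} if $Z$ is a finite subset of the interior of $M$ and
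\[
C_c^\infty(M\setminus Z)\subset\overline{\A(f)}.
\]
A game is \emph{admissible} if $f$ is generating and $dh$ does not vanish to infinite order at any point of $M\setminus Z$.
\end{defi}

The condition on $h$ holds when $h=f$, and when $h$ is a Morse function.

\begin{rmk}
Here are two explicit generating functions, for the Euclidean metric and $\kappa=1$.

(a) Let $M$ be an interval, let $f'''$ have no zeros, and let $f'\neq0$ at the endpoints. The identity
\[
2f''B(v,w)=B(v,B(f,w))+B(w,B(f,v))-B(f,B(v,w))
\]
shows that $(f')^2P(f'')\in\A(f)$ for every polynomial $P$. Since $f''$ is an embedding, $f$ is generating.

(b) Let $M\subset\R^n$ be a finite union of disjoint closed smooth domains. Let $f=(e^{\xi_1\cdot x},\dots,e^{\xi_n\cdot x})$, where the $\xi_i$ form a basis and have positive scalar products. Since $B(e^{\xi\cdot x},e^{\eta\cdot x})=(\xi\cdot\eta)e^{(\xi+\eta)\cdot x}$, the space $\A(f)$ contains all polynomials in the embedding $f$.
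\end{rmk}

No measurement of the form \eqref{response} can detect the units in which each component counts its costs and its mass.

\begin{defi}\label{equiv}
Two games are \emph{equivalent} if there is an isometry $(M_1,g_1)\to(M_2,g_2)$ with the following property. After identifying the manifolds, there are locally constant functions $c,r>0$ such that
\[
\kappa_2=\kappa_1/c,\qquad m_{0,2}=r\,m_{0,1},
\]
and the functions
\[
\psi_2-c\psi_1,\qquad f_2-cf_1,\qquad rh_2-h_1,\qquad F_2(r\rho)-cF_1(\rho)\quad(\rho\in\M_1)
\]
are locally constant in $x$.
\end{defi}

For connected manifolds and probability densities, $r=1$ and $c$ is a single number.

\subsection{Main unique identifiability results}

\begin{thm}\label{T1}
Let $\G_1,\G_2$ be admissible games with the same $T,I,J$, and let $\delta>0$. Suppose that
\[
\Rs_1(a)=\Rs_2(a)
\]
for all $a\in C_c^\infty((0,T);\R^I)$ with entries between $0$ and $\delta$. Then $\G_1$ and $\G_2$ are equivalent. Conversely, equivalent games have the same response.
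\end{thm}

\begin{thm}\label{T2}
For every $(M,g,\kappa)$, the generating scalar functions form a residual subset of $C^\infty(M)$. Hence, for a residual set of scalar pairs $(f,h)$, the game is admissible for all $F,\psi,m_0$ as in Definition~\ref{game}.
\end{thm}

The third result returns to the measurement of \cite{LZ}. Let $\Omega\subset\R^n$ be a known bounded, connected, smooth domain, and let $\phi,\chi\in C^\infty(\overline\Omega)$ be known. Let $\G$ be a game with $I=J=1$ and $\int_Mm_0=1$. We assume that it is \emph{at rest}, in the sense that $\int_Mh\,m[0](t)=0$ for all $t$. This holds, for instance, if $m[0]$ is stationary and $h$ has mean zero with respect to $m_0$. Consider on $\Omega$ the system
\begin{equation}\label{visible}
\begin{cases}
-\p_tu-\Delta u+\frac12\kappa_\Omega|\nabla u|^2=\displaystyle\int_\Omega K(x,y)m(y,t)\,dy+\phi(x)\int_Mh\,\widetilde m(t),\\
\p_tm-\Delta m-\dv(m\kappa_\Omega\nabla u)=0,\\
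\p_\nu u=\p_\nu m=0,\qquad u(T)=\psi_\Omega,\qquad m(0)=m_\Omega .
\end{cases}
\end{equation}
As in \cite{LZ}, the unknown functions $\kappa_\Omega$ and $K$ are scalar and $\int_\Omega K(x,y)\,dy=0$. We take both to be smooth. The density $\widetilde m$ is that of the game $\G$ with signal $a(t)=\int_\Omega\chi\,m(t)$ and initial density $(1-\int_\Omega m_\Omega)m_0$. The total mass is therefore exactly one.

For $(m_\Omega,\psi_\Omega)$ small in $C^{2+\alpha}(\overline\Omega)^2$, with $0<\alpha<1$ and zero normal derivatives, the coupled system has a unique solution near the one with zero data; see Section~\ref{sec5}. Define
\[
\mathcal N(m_\Omega,\psi_\Omega)=\big(u|_{\p\Omega\times[0,T]},\ u(0)|_\Omega\big).
\]
Let $\mathcal S$ be the set of positive Neumann eigenvalues of $\Omega$, without multiplicity, and put $\hat\phi(\zeta)=\int_\Omega\phi\,e^{-\ii\zeta\cdot x}dx$. We assume:
\begin{enumerate}
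\item[(C1)] $\sum1/\lambda=\infty$, where the sum runs over those $\lambda\in\mathcal S$ whose eigenspace is not orthogonal to $\chi$.
\item[(C2)] For every $\lambda\in\mathcal S$ and $k\in\mathbb Z\setminus\{0\}$, there is $\zeta\in\mathbb C^n$ with $\zeta\cdot\zeta=-\lambda+2\pi\ii k/T$ and $\hat\phi(\zeta)\ne0$.
\end{enumerate}
If $n\ge2$ and the eigenvalues have bounded multiplicity, then Weyl's law gives $\sum_{\mathcal S}1/\lambda=\infty$. In that case (C1) and (C2) hold outside a countable union of proper closed subspaces.

\begin{thm}\label{T3}
Assume \textup{(C1)} and \textup{(C2)}. For $j=1,2$, let $\mathcal N_j$ correspond to $(\kappa_{\Omega,j},K_j,\G_j)$ as above, with $\G_j$ admissible and at rest. Suppose that $\mathcal N_1=\mathcal N_2$ for all small data with $m_\Omega\ge0$. Then $\kappa_{\Omega,1}=\kappa_{\Omega,2}$, $K_1=K_2$, and the inaccessible games $\G_1$ and $\G_2$ are equivalent.
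\end{thm}

\section{Global well-posedness of the forward problem}\label{sec3}

We use the following standard linear results. See \cite{LSU,Lie} for (L1)--(L3) and \cite{St} for (L4). The estimates pass from domains to $M$ by localisation. Below, $Y$ is a bounded measurable vector field on $Q$.

\begin{enumerate}
\item[(L1)] For $q\in L^p(Q)$, the problem $-\p_tv-\Delta v+\langle Y,\nabla v\rangle=q$, $v(T)=0$, has a unique solution in $\U$, and $\|v\|_\U\le C\|q\|_p$. The maximum principle holds in $\U$. The embedding $\U\subset C([0,T];C^1(M))$ is compact.
\item[(L2)] The weak no-flux solution of $\p_t\sigma-\Delta\sigma=\dv Y$, $\sigma(0)=0$, is bounded by $C\|Y\|_\infty$ in $\V$ and in a H\"older space on $Q$.
\item[(L3)] The no-flux problem $\p_tm-\Delta m-\dv(mY)=0$, $m(0)=m_0$, has a unique solution in $\V$. It belongs to $C([0,T];\M)$, and $\|m\|_\infty$ is bounded in terms of $\|Y\|_\infty$.
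\item[(L4)] The Neumann resolvent satisfies $\|(\ii k+\Delta)^{-1}\varphi\|_{C^1}\le Ck^{-1/2}\|\varphi\|_\infty$ for large $k>0$.
\end{enumerate}

By (L2), the solutions in (L3) with uniformly bounded drifts are bounded in $\V$ and relatively compact in $C(Q)$. Uniqueness then gives
\begin{equation}\label{FPconv}
Y^k\overset{*}{\rightharpoonup}Y\text{ in }L^\infty\quad\Longrightarrow\quad m^k\to m\text{ uniformly on }Q.
\end{equation}
From now on we omit $x$ from the arguments of $H$. The next lemma uses the continuation argument of Amann and Crandall \cite{AC}.

\begin{lem}\label{HJ}
Let $q$ be a bounded function and $\xi$ a bounded vector field on $Q$. The problem
\[
-\p_tv-\Delta v+H(\nabla v+\xi)=q,\qquad v(T)=\psi,
\]
has a unique solution in $\U$. Its norm is bounded in terms of $\|q\|_\infty+\|\xi\|_\infty$.
\end{lem}

\begin{proof}
For $\tau\in[0,1]$, replace $q$ by $\tau q+(1-\tau)H(\xi)$ and $\psi$ by $\tau\psi$. At $\tau=0$ there is the solution $0$. The difference of solutions $v,v'$ with parameters $\tau,\tau'$ solves a linear equation with bounded drift. Hence $\|v-v'\|_\infty\le C|\tau-\tau'|$, which includes uniqueness.

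By (L1) with $Y=0$ and the Gagliardo--Nirenberg inequality $\|\nabla z\|_{2p}^2\le C\|z\|_\infty\|z\|_\U$,
\[
\|v\|_\U\le C\big(1+\|\nabla v\|_{2p}^2\big)\le C\big(1+\|v'\|_\U^2+|\tau-\tau'|\,\|v-v'\|_\U\big).
\]
The constants depend only on the game and on $\|q\|_\infty+\|\xi\|_\infty$. Thus $\|v'\|_\U$ controls $\|v\|_\U$ whenever $|\tau-\tau'|\le1/(2C)$. The set of solvable parameters is closed by this bound and compactness. It is open by (L1) and the implicit function theorem. A fixed number of steps leads from $\tau=0$ to $\tau=1$ and gives the estimate.
\end{proof}

\begin{prop}\label{wp}
For every $s\in L^\infty(Q)$, system \eqref{main} has a unique solution. The map $s\mapsto(u[s],m[s])$ is real analytic from $L^\infty(Q)$ to $\U\times C(Q)$.
\end{prop}

\begin{proof}
Given $m\in C([0,T];\M)$, solve the first equation by Lemma~\ref{HJ} and then the second by (L3). This defines a continuous self-map of the closed convex set $C([0,T];\M)$. Since $F$ is bounded, the image is relatively compact. Schauder's theorem gives a solution.

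For two solutions, the Lasry--Lions computation \cite{LL} gives
\[
\int_Q(m+m')H(\nabla u-\nabla u')+\int_Q\big(F(m)-F(m')\big)(m-m')=0.
\]
Hence $m'\nabla u'=m'\nabla u$. So $m=m'$ by (L3), and $u=u'$ by Lemma~\ref{HJ}.

Next, invert the two heat operators and write \eqref{main} as
\[
(u,m)=\mathcal K(u,m,s)\qquad\text{in }C([0,T];C^1(M))\times C(Q).
\]
The map $\mathcal K$ is analytic near each solution, because $F$ has a bounded holomorphic extension to a complex neighbourhood of the compact set $\{m(t):0\le t\le T\}$. Its derivative $\mathcal K'$ in $(u,m)$ is compact by (L1) and (L2). An element $(v,\sigma)$ of the kernel of $1-\mathcal K'$ satisfies
\[
-\p_tv-\Delta v+B(u,v)=F'(m)\sigma,\qquad
\p_t\sigma-\Delta\sigma=\dv(\sigma\kappa\nabla u+m\kappa\nabla v),
\]
with $v(T)=0$ and $\sigma(0)=0$. Pairing these equations yields
\[
\int_QmB(v,v)+\int_Q\sigma F'(m)\sigma=0.
\]
The function $\sigma(t)$ has mean zero on each component. Monotonicity gives $\int_M\sigma F'(\rho)\sigma\ge0$ for positive $\rho\in\M$, and by continuity for all $\rho\in\M$. Therefore $m\nabla v=0$, then $\sigma=0$, and then $v=0$. So $1-\mathcal K'$ is invertible. The analytic implicit function theorem, uniqueness and (L1) give the claim.
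\end{proof}

\begin{prop}\label{stab}
Let $(v^k,m^k)$ solve \eqref{main} with source $s^k$, except that $\nabla v^k+\xi^k$ replaces the gradient in $H$ and in the flux of $m^k$. Suppose that
\[
s^k\overset{*}{\rightharpoonup}s,\qquad\xi^k\overset{*}{\rightharpoonup}0,\qquad H(\xi^k)\overset{*}{\rightharpoonup}\eta\qquad\text{in }L^\infty(Q).
\]
Then $m^k\to m[s-\eta]$ and $\nabla v^k\to\nabla u[s-\eta]$ uniformly. In particular, $m[s^k]\to m[s]$ uniformly if $s^k\to s$ boundedly almost everywhere.
\end{prop}

\begin{proof}
By Lemma~\ref{HJ}, along a subsequence $v^k\rightharpoonup v$ in $\U$ and $\nabla v^k\to\nabla v$ uniformly. By \eqref{FPconv}, $m^k$ converges uniformly to the density $m$ with $Y=\kappa\nabla v$. Also
\[
H(\nabla v^k+\xi^k)=H(\nabla v^k)+\langle\kappa\nabla v^k,\xi^k\rangle+H(\xi^k)\overset{*}{\rightharpoonup}H(\nabla v)+\eta .
\]
So $(v,m)$ is the unique solution with source $s-\eta$, and the whole sequence converges.
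\end{proof}

We shall twice need to correct a smooth function $w$ so that it satisfies the Neumann condition. Let $d_\p$ be the distance to $\p M$, and let $\widetilde w$ be a smooth extension of $\p_\nu w$. Choose $\vartheta\in C_c^\infty([0,1))$ with $\vartheta(z)=z$ near $0$. For small $\varepsilon$, put $w_\varepsilon=w+\varepsilon\vartheta(d_\p/\varepsilon)\widetilde w$. Then $w_\varepsilon=w$ where $d_\p\ge\varepsilon$, and
\begin{equation}\label{layer}
\p_\nu w_\varepsilon=0,\qquad \varepsilon^{-1}\|w_\varepsilon-w\|_\infty+\|\nabla w_\varepsilon\|_\infty+\varepsilon\|\Delta w_\varepsilon\|_\infty\le C.
\end{equation}

\begin{lem}\label{reach}
Let $\rho\in\M$ be smooth and positive. There are $s^k\in L^\infty(Q)$ such that $m[s^k]$ is bounded in $\V$ and converges to $\rho$ uniformly on $M\times[T/2,T]$.
\end{lem}

\begin{proof}
Take a smooth $\beta:[0,T]\to[0,1]$ equal to $0$ near $0$ and to $1$ on $[T/2,T]$. The path $\bar m=(1-\beta)e^{t\Delta}m_0+\beta\rho$ is smooth and positive for $t>0$. It preserves the mass of each component, so we can solve
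\[
\dv(\bar m\kappa\nabla\bar u)=\p_t\bar m-\Delta\bar m,\qquad\langle\nabla\bar m+\bar m\kappa\nabla\bar u,\nu\rangle=0,
\]
with $\bar u(t)$ of mean zero on each component. The function $\bar u$ is smooth and vanishes for small $t$.

Correct $\bar u$ as in \eqref{layer} with $\varepsilon=1/k$, and join the result to $\psi$ by a time cutoff on $[T-1/k,T]$. This gives smooth $u^k\in\U$ with $u^k(T)=\psi$ and $\nabla u^k\to\nabla\bar u$ boundedly almost everywhere. Define $m^k$ by (L3) with $Y=\kappa\nabla u^k$, and define $s^k$ by the first equation of \eqref{main}. Then $m[s^k]=m^k$ is bounded in $\V$ and tends uniformly to $\bar m$ by \eqref{FPconv}.
\end{proof}

\section{Analysis of oscillating sources and iterated brackets}\label{sec4}

\subsection{High-frequency variation}

\begin{lem}\label{avg}
Let $s\in L^\infty(Q)$, $w\in C^\infty(M)$ and $b\in C_c^\infty(0,T)$. Put
\[
s^k=s+kb(t)\sin(kt)\,w,\qquad\bar s=s-\tfrac14b^2B(w,w).
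\]
Then $m[s^k]\to m[\bar s]$ uniformly as $k\to\infty$. For every $e\in C^\infty(M)$ there is $\Gamma\in C[0,T]$ such that
\begin{equation}\label{osc}
\frac d{dt}\int_Me\,m[s^k]=\Gamma(t)-b(t)\cos(kt)\int_MB(w,e)\,m[\bar s]+o(1)\quad\text{in }L^1(0,T).
\end{equation}
\end{lem}

\begin{proof}
Let $w^k=\ii k(\ii k+\Delta)^{-1}w$. By the spectral theorem, $w^k\to w$ in the form domain $H^1(M)$. With $\varepsilon=k^{-1/2}$,
\[
w^k-w_\varepsilon=(\ii k+\Delta)^{-1}\big(\ii k(w-w_\varepsilon)-\Delta w_\varepsilon\big).
\]
Hence \eqref{layer} and (L4) show that $w^k$ is bounded in $C^1(M)$.

The function $z^k=\re(be^{\ii kt}w^k)$ lies in $\U$, vanishes at $T$, and satisfies
\[
-\p_tz^k-\Delta z^k=kb\sin(kt)\,w-\re(b'e^{\ii kt}w^k).
\]
Put $v^k=u[s^k]-z^k$, $m^k=m[s^k]$ and $\xi^k=\nabla z^k$. Then $(v^k,m^k)$ solves the system of Proposition~\ref{stab} with source $s+\re(b'e^{\ii kt}w^k)$, which tends weak-$*$ to $s$. The fields $\xi^k$ are uniformly bounded and equal $b\cos(kt)\nabla w+o(1)$ in $L^2(Q)$. Thus $\xi^k\overset{*}{\rightharpoonup}0$ and $H(\xi^k)\overset{*}{\rightharpoonup}\frac14b^2B(w,w)$. This proves the first claim.

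By \eqref{weak},
\[
\frac d{dt}\int_Me\,m^k=\int_M\big(\Delta e-B(v^k,e)\big)m^k-\int_{\p M}m^k\p_\nu e-\int_M\langle\kappa\xi^k,\nabla e\rangle m^k .
\]
The first two integrals on the right converge uniformly in $t$. The last gives the oscillating term in \eqref{osc}.
\end{proof}

Now consider two games. We work with pairs $w=(w_1,w_2)\in C^\infty(M_1)\times C^\infty(M_2)$ and set $B(v,w)=(B_1(v_1,w_1),B_2(v_2,w_2))$. Let $\A$ be the smallest linear space closed under $B$ that contains the $I$ pairs $(f_1^\alpha,f_2^\alpha)$ and all pairs of locally constant functions. Let $\E$ be the span of the pairs
\begin{equation}\label{words}
B\big(w^1,B(w^2,\dots,B(w^\ell,h^\beta)\dots)\big),\qquad\ell\ge1,\quad w^i\in\A,\quad h^\beta=(h_1^\beta,h_2^\beta).
\end{equation}
The projection of $\A$ to the $j$th factor is $\A(f_j)$. We write $\E_j$ for the projection of $\E$. Its elements vanish on $Z_j$.

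\begin{prop}\label{sat}
Suppose that $\Rs_1(a)=\Rs_2(a)$ for the signals in Theorem~\ref{T1}. Then, for every $s\in C_c^\infty(0,T)\otimes\A$, the function
\[
E_e(s)(t)=\int_{M_1}e_1\,m_1[s_1](t)-\int_{M_2}e_2\,m_2[s_2](t)
\]
is independent of $t$ for $e=h^\beta$, and vanishes for $e\in\E$.
\end{prop}

\begin{proof}
Given $a\in C_c^\infty((0,T);\R^I)$, choose a cutoff $b_0\in C_c^\infty((0,T);[0,1])$ equal to $1$ on $\supp a$. The signal $\theta_1a+\theta_2b_0(1,\dots,1)$ is allowed for a non-empty open set of $(\theta_1,\theta_2)$. By Proposition~\ref{wp}, $\Rs_1(a)=\Rs_2(a)$.

Call a linear space $\mathcal W$ of pairs \emph{good} if $E_{h^\beta}(s)$ is independent of $t$ for all $\beta$ and all $s\in C_c^\infty(0,T)\otimes\mathcal W$. Sources that are locally constant in $x$ do not affect $m$. Hence the span of the generators of $\A$ is good.

Let $\mathcal W$ be good, $w\in\mathcal W$ and $s\in C_c^\infty(0,T)\otimes\mathcal W$. By Lemma~\ref{avg}, $E_{h^\beta}(s-\frac14b^2B(w,w))$ is independent of $t$ for all $b\in C_c^\infty(0,T)$. Given a scalar $a\in C_c^\infty(0,T)$, take $b_0$ as above and $b=2b_0\sqrt{\theta-a}$ with $\theta>\|a\|_\infty$. We find that
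\[
E_{h^\beta}\big(s+(a-\theta b_0^2)B(w,w)\big)
\]
is independent of $t$ for all large $\theta$. It is analytic in $\theta\in\R$, so the same is true at $\theta=0$. Thus $\mathcal W+\R B(w,w)$ is good. By polarisation and induction, $\A$ is good.

Finally, let $e$ be a pair such that $E_e(s)$ is independent of $t$ for all $s\in C_c^\infty(0,T)\otimes\A$, and let $w\in\A$. Subtract the identities \eqref{osc} for the two games. The left sides cancel. Multiply by $\cos(kt)$ and a test function of $t$, integrate, and let $k\to\infty$. This gives
\[
b\,E_{B(w,e)}\big(s-\tfrac14b^2B(w,w)\big)=0.
\]
Replace $b$ by $\varepsilon b$, divide by $\varepsilon$ and let $\varepsilon\to0$. Since $b$ is arbitrary, $E_{B(w,e)}(s)=0$. Induction on $\ell$ in \eqref{words} finishes the proof.
\end{proof}

\subsection{Density of the iterated brackets}

\begin{lem}\label{outputs}
If $\G_j$ is admissible, then $C_c^\infty(M_j\setminus Z_j)\subset\overline{\E_j}$.
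\end{lem}

\begin{proof}
We drop the index $j$, except on $\E_j$. For $w\in C_c^\infty(M\setminus Z)$, the vector field $B(w,\cdot)$ maps the entries of $h$, and the space $\overline{\E_j}$, into $\overline{\E_j}$. Fix $y\notin Z$. Finitely many such fields form a frame near $y$. Since $dh$ is not flat at $y$, there is a function $e$, either an entry of $h$ or an element of $\overline{\E_j}$, with $de(y)\neq0$.

The field $B(\cdot,e)$ does not vanish at $y$. So the equation $B(w,e)=\varphi$ can be solved near $y$ for any smooth $\varphi$. At a boundary point we first extend the data across $\p M$. Cutting off $w$, we see that every germ at $y$ is the germ of an element of $\overline{\E_j}$.

Choose $\theta$ with $d\theta\ne0$ near $y$. Choose $e',e''\in\overline{\E_j}$ equal to $\theta$ and $\theta^2/2$ on a small neighbourhood $U$ of $y$. For $w\in C_c^\infty(U)$,
\[
wB(\theta,\theta)=B(w\theta,e')-B(w,e'')\in\overline{\E_j}.
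\]
Hence $C_c^\infty(U)\subset\overline{\E_j}$. A partition of unity gives the result.
\end{proof}

The next lemma stores a prescribed function in a small oscillatory perturbation of $f$, and then extracts it with finitely many brackets.

\begin{lem}\label{wkb}
Let $f,\theta,\varphi\in C^\infty(M)$ be scalar, with $B(f,\theta)=1$ near $\supp\varphi$. For every $\ell\ge1$ there are $f_\lambda\in C^\infty(M)$ and $w_\lambda\in\A(f_\lambda)$ such that
\[
f_\lambda\to f,\qquad w_\lambda\to\varphi^2\qquad\text{in }C^\ell(M)\text{ as }\lambda\to\infty.
\]
\end{lem}

\begin{proof}
Put $q=\ell+2$ and
\[
\varphi_0=\frac{\varphi}{\sqrt{2B(\theta,\theta)}},\qquad\eta=\lambda^{-q}\varphi_0\cos(\lambda\theta),\qquad f_\lambda=f+\eta .
\]
Then $f_\lambda\to f$ in $C^\ell$. Let $X=B(f,\cdot)$ and $X_\lambda=B(f_\lambda,\cdot)$.

In this proof, $O(\lambda^a)$ denotes a family of functions whose $C^i$ norm is at most $C_i\lambda^{a+i}$ for every $i$. The operator $X$ raises $a$ by $1$, and $X_\lambda-X$ raises it by $2-q$. An \emph{amplitude} is a polynomial in $1/\lambda$ whose coefficients are smooth complex functions supported in $\supp\varphi$. Its \emph{leading term} is the coefficient of $\lambda^0$.

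We claim that, for $k\ge1$,
\begin{equation}\label{symbol}
X_\lambda^kf_\lambda=X^kf+\lambda^{k-q}\re(A_ke^{\ii\lambda\theta})+O(\lambda^{k+1-2q}),
\end{equation}
where $A_k$ is an amplitude with leading term $2\ii^k\varphi_0$. For $k=1$, this follows from $X_\lambda f_\lambda=Xf+2X\eta+B(\eta,\eta)$ and $X\theta=1$.

For the induction step, apply $X_\lambda$ to \eqref{symbol}. The term $B(\eta,X^kf)$ has the form $\lambda^{1-q}\re(Ae^{\ii\lambda\theta})$ with an amplitude $A$. Thus we may take
\[
A_{k+1}=\ii A_k+\lambda^{-1}XA_k+\lambda^{-k}A.
\]
The remaining terms are $X^{k+1}f+O(\lambda^{k+2-2q})$. This proves the claim.

Taking $k=2q$ gives
\[
v:=\lambda^{-q}X_\lambda^{2q}f_\lambda=\re(A_{2q}e^{\ii\lambda\theta})+O(\lambda^{1-q}).
\]
Consequently
\begin{equation}\label{square}
\lambda^{-2}B(v,v)=A'+\re(A''e^{2\ii\lambda\theta})+O(\lambda^{1-q}),
\end{equation}
with amplitudes $A',A''$. The leading term of $A'$ is $2\varphi_0^2B(\theta,\theta)=\varphi^2$.

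It remains to remove the oscillation. The operator $\Pi=1+(2\lambda)^{-2}X_\lambda^2$ preserves $\A(f_\lambda)$ and each class $O(\lambda^a)$. It differs from $1+(2\lambda)^{-2}X^2$ by an operator that takes $O(1)$ to $O(\lambda^{1-q})$. Moreover,
\[
\big(1+(2\lambda)^{-2}X^2\big)(A''e^{2\ii\lambda\theta})=\lambda^{-1}\big(\ii XA''+(4\lambda)^{-1}X^2A''\big)e^{2\ii\lambda\theta}.
\]
So $\Pi$ preserves the form \eqref{square} and the leading term of $A'$, and it gains a factor $1/\lambda$ in $A''$. Therefore $w_\lambda=\lambda^{-2}\Pi^{\ell+1}B(v,v)$ is an amplitude with leading term $\varphi^2$, plus $O(\lambda^{-\ell-1})$. It converges to $\varphi^2$ in $C^\ell$.
\end{proof}

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}\label{sec5}

\subsection{The main proofs}

\begin{proof}[Proof of Theorem~\ref{T1}]
For equivalent games and any signal, $m_2=rm_1$, and $u_2-cu_1$ depends only on $t$ on each component. This proves the converse.

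For the direct statement, first change the unit of mass so that every component of either game has mass one. That is, replace $(m_0,h,F)$ by $(rm_0,h/r,F(\cdot/r))$. This may destroy monotonicity. But it only multiplies each $m[s]$ by $r$, so all conclusions of Sections~\ref{sec3} and~\ref{sec4} remain valid. Write $\mu_j[s](t)$ for the measure with density $m_j[s](t)$.

We shall use the following elementary fact twice.
\begin{itemize}
\item[$(*)$] A subset of $L^\infty(Q)$ that contains $C_c^\infty(0,T)\otimes C_c^\infty(M\setminus Z)$ and is closed under bounded almost everywhere convergence is all of $L^\infty(Q)$.
\end{itemize}

\medskip\noindent\textbf{Step I. The two sets of distributions are affinely homeomorphic.}
For a component $D$ of $M_j$, let $\hat D$ be the compact space obtained by collapsing $D\cap Z_j$ to one point. If $D\cap Z_j$ is empty, let $\hat D=D$. Put
\[
\mathcal P_j=\prod_{D}\mathcal P(\hat D),
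\]
where $\mathcal P(\hat D)$ is the set of probability measures with the weak topology. This is a compact convex set. Since the elements of $\E_j$ vanish on $Z_j$, the formula
\[
\Theta_j\mu=\Big(\int e_j\,d\mu\Big)_{e\in\E}
\]
defines a continuous affine map $\Theta_j:\mathcal P_j\to\R^\E$, for the product topology. By Lemma~\ref{outputs}, $\Theta_j\mu$ determines $\mu$ away from the collapsed points. The mass constraint determines the rest, so $\Theta_j$ is injective. Proposition~\ref{sat} says that
\begin{equation}\label{moments}
\Theta_1\mu_1[s_1](t)=\Theta_2\mu_2[s_2](t),\qquad s\in C_c^\infty(0,T)\otimes\A.
\end{equation}

Consider the set of $s_1\in L^\infty(Q_1)$ for which $\Theta_1\mu_1[s_1](T)\in\Theta_2\mathcal P_2$. By \eqref{moments}, it contains $C_c^\infty(0,T)\otimes\A(f_1)$. By Proposition~\ref{stab} and the compactness of $\Theta_2\mathcal P_2$, it is closed under bounded almost everywhere convergence. Since $f_1$ is generating, $(*)$ shows that it is all of $L^\infty(Q_1)$.

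By Lemma~\ref{reach}, the measures $\mu_1[s_1](T)$ are dense in $\mathcal P_1$. Hence $\Theta_1\mathcal P_1\subset\Theta_2\mathcal P_2$, and equality holds by symmetry. Thus
\[
\Lambda=\Theta_2^{-1}\Theta_1:\mathcal P_1\to\mathcal P_2
\]
is an affine homeomorphism.

\medskip\noindent\textbf{Step II. The map $\Lambda$ comes from a map of points.}
The extreme points of $\mathcal P_j$ are the tuples $\delta_y=(\delta_{y_D})_D$ of Dirac masses. Call two distinct extreme points adjacent if the segment between them is a face. This happens exactly when they differ in one entry. Indeed, in that case the segment is a product of faces. If they differ in several entries, exchanging one of these entries gives another pair with the same midpoint.

Fix an extreme point $\delta_o$ of $\mathcal P_1$. Its neighbours fall into classes according to the entry in which they differ from $o$. Two distinct neighbours are in the same class exactly when they are adjacent. Since $\Lambda$ preserves adjacency, it induces a bijection $D\mapsto D'$ of components and bijections $\Phi:\hat D\to\hat D'$. Namely, changing the $D$-entry of $o$ to $y_D$ changes the $D'$-entry of $\Lambda\delta_o$ to $\Phi(y_D)$. These bijections are continuous, hence homeomorphisms.

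Let $N$ be the number of components, and let $y^D$ be $o$ with its $D$-entry replaced by $y_D$. Then $\delta_y+(N-1)\delta_o=\sum_D\delta_{y^D}$. So $\Lambda=\Phi_*$ on extreme points, and hence on $\mathcal P_1$. From $\Theta_1=\Theta_2\Lambda$ we obtain
\begin{equation}\label{econst}
e_1-e_2\circ\Phi\ \text{ is constant on each }\hat D,\qquad e\in\E.
\end{equation}

\medskip\noindent\textbf{Step III. The smooth structure and the Hamiltonian.}
Let $M'$ be the set of $y\in M_1\setminus Z_1$ for which $\Phi(y)$ is not a collapsed point. Both $M'$ and $\Phi(M')$ have finite complement. By Lemma~\ref{outputs}, finitely many elements of $\E_2$ embed a neighbourhood of any given point of $M_2\setminus Z_2$. So \eqref{econst} shows that $\Phi$ is smooth on $M'$. The same holds for its inverse, and we identify $M'$ with $\Phi(M')$.

Let $\gamma_j:T^*M'\to TM'$ be the positive symmetric tensor with $B_j(v,\cdot)=\gamma_j\,dv$. For $w\in\A$, put $Y=\gamma_1dw_1-\gamma_2dw_2$. If $e\in\E$, then $de_1=de_2$ and $B(w,e)\in\E$. Hence
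\[
Ye_1=B_1(w_1,e_1)-B_2(w_2,e_2)
\]
is locally constant. By Lemma~\ref{outputs}, $Y\varphi$ is locally constant for all $\varphi\in C_c^\infty(M')$. Taking $\varphi$ with small support gives $Y=0$. Therefore
\[
dw_2=P\,dw_1\quad(w\in\A),\qquad P=\gamma_2^{-1}\gamma_1.
\]

Since $f_1$ is generating, $d(P\,d\varphi)=0$ for all $\varphi\in C_c^\infty(M')$. Applying this to $\varphi$ and $\varphi^2$ gives $d\varphi\wedge P\,d\varphi=0$. Every non-zero covector is thus an eigenvector of $P$, so $P$ is multiplication by a smooth function $c>0$. We have shown that
\begin{equation}\label{scale}
\gamma_1=c\gamma_2,\qquad dw_2=c\,dw_1,\qquad B_2(w_2,w_2)=cB_1(w_1,w_1)\qquad(w\in\A).
\end{equation}
Apply the second identity to $B(w,w)\in\A$, and compare with the differential of the third. This gives $B_1(w_1,w_1)\,dc=0$. Taking for $w$ the entries of $f$, we get $dc=0$. As $M'$ has finitely many components, $c$ takes finitely many values.

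Suppose that $\Phi$ sends some $y\in M_1\setminus Z_1$ to a collapsed point. Approaching $y$ in the third identity of \eqref{scale} gives $df_1(y)=0$, a contradiction. By symmetry,
\[
M'=M_1\setminus Z_1=M_2\setminus Z_2.
\]

\medskip\noindent\textbf{Step IV. The metric and the terminal cost.}
We claim that, as measures on $M'$,
\begin{equation}\label{all}
\mu_1[s](t)=\mu_2[cs](t)\qquad\text{for all }s\in L^\infty(Q_1),\ 0\le t\le T.
\end{equation}
By \eqref{moments} and Step~II, $\mu_1[s_1]=\mu_2[s_2]$ for $(s_1,s_2)\in C_c^\infty(0,T)\otimes\A$. Given $\varphi\in C_c^\infty(M')$, choose $w^k\in\A$ with $w_1^k\to\varphi$ in $C^1(M_1)$. By \eqref{scale}, $d(w_2^k-c\varphi)\to0$ uniformly on $M_2$. After adding locally constant functions to $w_2^k$, we have $w_2^k\to c\varphi$ uniformly. Proposition~\ref{stab} now gives \eqref{all} for $s\in C_c^\infty(0,T)\otimes C_c^\infty(M')$, and $(*)$ gives it in general.

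Let $\varphi$ be smooth and supported in a small ball in the interior of $M'$. For the common measure $\mu$ in \eqref{all}, equation \eqref{weak} reads
\[
\frac d{dt}\int\varphi\,d\mu(t)=\int\big(\Delta_{g_j}\varphi-B_j(u_j(t),\varphi)\big)\,d\mu(t),\qquad j=1,2.
\]
The right sides are continuous on $[0,T]$. At $t=T$ we obtain
\[
\int\big(\Delta_{g_1}\varphi-\Delta_{g_2}\varphi-B_1(\psi_1,\varphi)+B_2(\psi_2,\varphi)\big)\,d\mu(T)=0.
\]
The integrand does not depend on $s$ and is supported in one component. By Lemma~\ref{reach}, $\mu(T)$ can approximate any Dirac mass on that component. So the integrand vanishes for all such $\varphi$. The principal symbols give $g_1=g_2$ on $M'$. It follows that
\[
\kappa_2=\kappa_1/c,\qquad d\psi_2=c\,d\psi_1\qquad\text{on }M'.
\]

\medskip\noindent\textbf{Step V. Extension across the critical points.}
This step is needed in particular in dimension one, where $Z_j$ may disconnect a component. The argument is close to that of \cite{ABE}.

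The volume measures now agree on $M'$. Hence $L^2(M_1)=L^2(M_2)$, and \eqref{all} is an equality of densities. The two $H^1$ norms agree on $H^1(M_1)\cap H^1(M_2)$. Take $\rho$ and $s^k$ from Lemma~\ref{reach} for the first game. The averages of $m_1[s^k]$ over $[T/2,T]$ are bounded in this intersection and converge to $\rho$. So $\rho\in H^1(M_2)$.

Locally constant functions on $M_1$ also lie in $H^1(M_2)$, by Step~II. Together with the densities $\rho$, they span $C^\infty(M_1)$. By density and symmetry, $H^1(M_1)=H^1(M_2)$, with the same Dirichlet form. The two Neumann Laplacians therefore coincide.

Let $(\omega_k)$ be a common eigenbasis. Each $\omega_k$ extends smoothly from $M'$ to both manifolds. The eigenfunctions span a dense subspace of $C(M_j)$, so $y\mapsto(\omega_k(y))_k$ embeds $M_j$ topologically in $\R^{\mathbb N}$. Both images are the closure of the image of $M'$. Thus the identification extends to a homeomorphism $M_1\to M_2$ that preserves every $\omega_k$.

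The eigenfunction expansion of an interior test function converges in $C^\infty$. Hence finitely many $\omega_k$ give coordinates near each point of $Z_j$. The extension is therefore a diffeomorphism, and by continuity an isometry. Since $\kappa_1=c\kappa_2$ on $M'$, the function $c$ extends continuously. It is constant on each component.

\medskip\noindent\textbf{Step VI. The running cost and the remaining data.}
At $t=0$, \eqref{all} gives $m_{0,1}=m_{0,2}$. By \eqref{scale}, $f_2-cf_1$ is locally constant.

Proposition~\ref{sat} gives $\int(h_1-h_2)(m_1[s](T)-m_0)=0$ for $s\in C_c^\infty(0,T)\otimes\A(f_1)$. The approximation in Step~IV extends this to all bounded $s$. By Lemma~\ref{reach}, $h_1-h_2$ is locally constant.

Finally, take $\rho$ and $s^k$ as in Lemma~\ref{reach}. For large $k$, the density $m^k=m_1[s^k]=m_2[cs^k]$ is positive on $M\times[T/2,T]$. Put $v=u_1[s^k]-u_2[cs^k]/c$. Subtracting the two forms of \eqref{weak} gives
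\[
\int_M B_1(v,\varphi)\,m^k=0\qquad\text{for all }\varphi\in H^1(M).
\]
Thus $\nabla v=0$ on $[T/2,T]$. The two equations for the value functions now show that $F_1(m^k(t))-F_2(m^k(t))/c$ is locally constant for almost every $t\in[T/2,T]$. By continuity this holds at $t=T$. Letting $k\to\infty$, we find that $F_2(\rho)-cF_1(\rho)$ is locally constant. Smooth positive densities are dense in $\M$, so the games are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix a countable base of open sets $U\subset M$. For each $U$, choose a countable set $\mathcal D_U\subset C_c^\infty(U)$ that is dense in $C_c^\infty(U)$ for the topology of $C^\infty(M)$. For $\varphi\in\bigcup_U\mathcal D_U$ and $\ell\ge1$, put
\[
\mathcal O_{\varphi,\ell}=\{f\in C^\infty(M):\ \|w-\varphi^2\|_{C^\ell}<1/\ell\ \text{ for some }w\in\A(f)\}.
\]
This set is open, since each iterated bracket depends continuously on $f$. Its boundary is therefore nowhere dense.

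Let $f$ lie outside all these boundaries and be a Morse function with $df\neq0$ on $\p M$. Such $f$ form a residual set, and for them $Z$ is finite and interior. We show that $f$ is generating.

Given $y\notin Z$, there are a base set $U\ni y$ and a smooth $\theta$ with $B(f,\theta)=1$ on $U$. Let $\varphi\in\mathcal D_U$. Lemma~\ref{wkb}, applied with arbitrarily large order, shows that $f$ lies in the closure of every $\mathcal O_{\varphi,\ell}$. Hence it lies in every $\mathcal O_{\varphi,\ell}$, that is, $\varphi^2\in\overline{\A(f)}$.

By density and polarisation, $\varphi\varphi'\in\overline{\A(f)}$ for all $\varphi,\varphi'\in C_c^\infty(U)$. Taking $\varphi'=1$ on $\supp\varphi$ gives $C_c^\infty(U)\subset\overline{\A(f)}$. A partition of unity shows that $f$ is generating. The last assertion of the theorem follows because a generic $h$ is a Morse function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
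For zero data, the coupled system has the solution $(0,0)$ on $\Omega$ and $(u[0],m[0])$ on $M$. Write the system in fixed point form, as in Proposition~\ref{wp}. Its linearisation at this solution is triangular. One first solves a heat equation for the density on $\Omega$, then the invertible linearised system on $M$, and then a backward heat equation on $\Omega$. By the implicit function theorem, $\mathcal N_j$ is well defined and analytic on a ball.

The data with $m_\Omega\ge0$ have non-empty interior. So $\mathcal N_1=\mathcal N_2$ on a ball, including data of either sign. From now on we take $\int_\Omega m_\Omega=0$. The last term in the first equation of \eqref{visible} is then $\phi\,\Rs_j(a)$, with $a(t)=\int_\Omega\chi\,m(t)$. Note that $\Rs_j(0)=0$.

Let $z$ be any Taylor coefficient of $u_1-u_2$ with respect to the data, and put $q=-\p_tz-\Delta z$. The function $z$ has zero lateral Cauchy data and vanishes at $t=0$ and $t=T$. Integration by parts gives
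\begin{equation}\label{orth}
\int_0^T\!\!\int_\Omega q(x,t)\,e^{-(\zeta\cdot\zeta)t-\ii\zeta\cdot x}\,dx\,dt=0\qquad(\zeta\in\mathbb C^n).
\end{equation}
Below, $\omega$ is a real Neumann eigenfunction of $\Omega$ with eigenvalue $\lambda\in\mathcal S$.

\medskip\noindent\textbf{Step I.}
This step is the argument of \cite{LZ}. Take $m_\Omega=0$ and $\psi_\Omega=\varepsilon\omega$. At order $\varepsilon^2$,
\[
q=-\tfrac12(\kappa_{\Omega,1}-\kappa_{\Omega,2})\,e^{-2\lambda(T-t)}|\nabla\omega|^2.
\]
Using real $\zeta$ in \eqref{orth} gives $q=0$. Since $\omega$ is analytic and non-constant, $\nabla\omega\neq0$ on a dense set. Hence $\kappa_{\Omega,1}=\kappa_{\Omega,2}$.

\medskip\noindent\textbf{Step II.}
Take $m_\Omega=\varepsilon\omega$ and $\psi_\Omega=0$. At order $\varepsilon$, we have $q=L(x)e^{-\lambda t}+\phi(x)b(t)$, where
\[
L(x)=\int_\Omega(K_1-K_2)(x,y)\omega(y)\,dy,\qquad
b=\Big(\int_\Omega\chi\omega\Big)(\Rs_1-\Rs_2)'(0)[e^{-\lambda t}].
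\]
The function $b$ is continuous, and $b(0)=0$ by \eqref{response}. For the vectors $\zeta$ in (C2), the term with $L$ contributes nothing to \eqref{orth}. Hence all Fourier coefficients of $e^{\lambda t}b$ on $[0,T]$ with non-zero index vanish. So $e^{\lambda t}b$ is constant, and $b=0$.

Now real $\zeta$ give $L=0$. This holds for every $\omega$, and $K_j(x,\cdot)$ has mean zero. Therefore $K_1=K_2$.

\medskip\noindent\textbf{Step III.}
Suppose that the analytic map $\Rs_1-\Rs_2:C[0,T]\to C[0,T]$ is not zero. Let $P$ be the first non-zero homogeneous term of its Taylor series at $0$, of degree $d\ge1$.

Take $\psi_\Omega=0$ and $m_\Omega=\varepsilon\sigma$, where $\sigma$ is a finite combination of non-constant eigenfunctions. The coefficient of $\varepsilon^i$ in $m$ is determined by the data and the lower coefficients of $(u,m)$. The coefficient of $\varepsilon^i$ in $u$ involves, in addition, only the Taylor terms of $\Rs_j$ of degree at most $i$. By induction, the two densities agree up to order $d$, and the two value functions agree up to order $d-1$. At order $d$,
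\[
q=\phi(x)\,P(a)(t),\qquad a(t)=\int_\Omega\chi\,e^{t\Delta}\sigma .
\]

By (C2), $\phi\neq0$. So \eqref{orth} shows that the Laplace transform of $P(a)$ vanishes on an interval, and $P(a)=0$. The signals $a$ obtained in this way fill the span of the exponentials $e^{-\lambda t}$ with $\lambda$ as in (C1). By M\"untz's theorem, this span is dense in $C[0,T]$, because $\lambda\to\infty$ and $\sum1/\lambda=\infty$. Hence $P=0$, a contradiction.

Thus $\Rs_1=\Rs_2$, and Theorem~\ref{T1} applies.
\end{proof}

\subsection{Comparison with linearisation and discussion of the hypotheses}

\begin{prop}\label{linear}
There are two admissible games with $I=J=1$, on closed connected manifolds that are not homeomorphic, such that $\Rs_1(0)=\Rs_2(0)$ and $\Rs_1'(0)=\Rs_2'(0)$.
\end{prop}

\begin{proof}
Let $M_1,M_2$ be isospectral lens spaces that are not homeomorphic \cite{Ik}. They have the same volume $V$. Take $\kappa=1$, $F=0$, $\psi=0$, $m_0=1/V$ and $h_j=f_j$. Then $\Rs_j(0)=0$, and solving the linearised system gives
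\[
\big(\Rs_j'(0)a\big)(t)=\frac1V\int_0^t\!\!\int_{t'}^Ta(\tau)\,\big\langle f_j,\Delta e^{(t+\tau-2t')\Delta}f_j\big\rangle_{L^2(M_j)}\,d\tau\,dt'.
\]
Let $W:L^2(M_1)\to L^2(M_2)$ be an orthogonal map that intertwines the Laplacians. It restricts to a homeomorphism $C^\infty(M_1)\to C^\infty(M_2)$. By Theorem~\ref{T2}, we can choose $f_1$ so that both $f_1$ and $f_2=Wf_1$ are generating. The two linear responses then coincide.
\end{proof}

By Theorem~\ref{T1}, the full responses of these two games differ.

Some non-degeneracy condition is needed on both games in Theorem~\ref{T1}. For example, take a game with $F=0$ and lift it to a finite Riemannian covering, dividing $m_0$ by the degree. The response is unchanged, but the lifted $f$ is not generating, since all its brackets are constant on the fibres. We do not claim that Definition~\ref{adm} is the weakest condition that excludes such examples.

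The remaining hypotheses enter at specific points. Boundedness and monotonicity of $F$ are used only in Section~\ref{sec3}, to solve the system for arbitrarily large sources. Analyticity is used in Proposition~\ref{sat}, to pass from small signals to large ones and to reverse the sign of $B(w,w)$. The quadratic form of $H$ ensures that the averaged system in Lemma~\ref{avg} is again of type \eqref{main}. Unbounded or non-analytic costs, non-quadratic Hamiltonians and stability estimates are not covered by our results.

\end{document}
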